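# TRANSIENCE AND RECURRENCE OF STATIONARY MARTINGALES WITH INFINITE VARIANCE, WITH APPLICATION TO MARTINGALE TRANSFORMS

Claude

*Autonomous unpublished manuscript*

We ask whether a martingale in $\mathbb R^d$, $d\ge2$, with stationary ergodic heavy-tailed increments must escape to infinity. Let the increments be regularly varying with index $\alpha\in(1,2)$, with a spectral measure not carried by a closed hemisphere. For independent increments the answer is always yes. For martingale differences it changes at $\alpha=d/(d-1)$. Above this index every such martingale is transient. Below it, each marginal distribution of this kind is realized by a recurrent martingale with the same stable limit as the i.i.d. walk. The critical index belongs to the recurrent side if the tail is asymptotically a pure power; a logarithmic range of critical tails remains undecided. Martingale transforms behave differently. A transform of suitably centered i.i.d. noise with index $\alpha<\min(2,d)$ is transient whenever the multipliers are stationary ergodic, span $\mathbb R^d$ and have a moment of order greater than $\alpha$. This covers the Gaussian quasi-score of a GARCH process with heavy-tailed innovations.

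**1. Introduction.** The derivative of the Gaussian quasi-likelihood of a GARCH$(p,q)$ process at the true parameter is a *martingale transform*

$$S_n=\sum_{t=1}^n G_tY_t. \tag{1.1}$$

Here $(Y_t)$ is i.i.d., and $(G_t)$ is a predictable stationary ergodic sequence in $\mathbb R^d$, $d=p+q+1$. Mikosch and Straumann [14] proved that (1.1) has a stable limit when $Y_1$ is regularly varying with index $\alpha<2$, under moment and mixing conditions. Jakubowski [11] later dispensed with mixing. It is stressed in [14] that the finite variance theory holds for all stationary ergodic martingale differences, while the stable theory needs more structure.

We examine this distinction for a property of the sample paths. Let $S_n=\xi_1+\dots+\xi_n$, where $(\xi_t)$ is stationary ergodic in $\mathbb R^d$. Call $(S_n)$ *transient* if $|S_n|\to\infty$ a.s., and *recurrent* if $\liminf_n|S_n|=0$ a.s. A truly $d$-dimensional walk with independent steps is transient for $d\ge3$, whatever its tails [4]. *Does this remain true for heavy-tailed martingale differences, or at least for the transforms* (1.1)?

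The two classes give different answers. Write

$$d'=\frac d{d-1},\qquad \alpha'=\frac\alpha{\alpha-1}.$$

Under the tail and moment assumptions of [14], a nondegenerate transform is transient if $\alpha<d$ (Theorem 4.1). For general martingale differences with index $\alpha\in(1,2)$, the conjugate index takes over. If $\alpha'<d$, that is, $\alpha>d'$, every nondegenerate martingale is transient (Theorem 3.2). If $\alpha'>d$ and the spectral measure is not carried by a closed hemisphere, there is a recurrent martingale with the given marginal and the usual stable limit (Theorem 3.3). For example, a rotation invariant $\alpha$-stable marginal in $\mathbb R^3$, $1<\alpha<2$, forces transience if and only if $\alpha>3/2$.

Thus heavier tails make recurrence easier. The reason is that a martingale can be held in a ball of radius $R$ by a drift of size $1/R$, if the drift is compensated by an outward jump of size $J$ with probability $1/(RJ)$. The walk then stays in the ball for a time of order $RJ$. It must revisit most of its positions if $RJ\gg R^d$, which requires jumps of size $J$ with frequency larger than $J^{-d'}$. Theorem 3.2 shows that no other mechanism improves on this exponent.

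The general theory of stationary walks mainly provides conditions for recurrence. A zero mean suffices for $d=1$ [1], and the central limit theorem suffices for $d=2$ [5, 18]; see the survey [19]. Transience for $d\ge3$ is known for nearest neighbor walks in ergodic balanced environments under ellipticity conditions; see Guo and Zeitouni [9] and their references. Without stationarity, even martingales with bounded increments can be recurrent in high dimensions [7, 15]. The competition between a small drift and heavy-tailed jumps is studied for Markov chains in [8]. The classical route to transience is not available to us, since the local limit theorem can fail for stationary martingale differences [6].

Our proof of Theorem 3.2 uses a discrete form of the occupation time estimate of Alexandrov and Krylov [12]. Related estimates, with the same exponent $d'$, appear in [9, 13]. We apply it to the set of points visited in the past, and stationarity turns the result into a bound on return probabilities.

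Section 2 fixes notation and gives some short auxiliary results. General martingale differences are treated in Section 3. Martingale transforms and the GARCH score are treated in Section 4.

**2. Preliminaries.** Stationary ergodic sequences are written as $\xi_t=\xi_0\circ T^t$, $t\in\mathbb Z$, for an ergodic automorphism $T$ of a standard probability space. Their filtrations satisfy $\mathcal F_t=T^{-t}\mathcal F_0$. Conditional expectations are computed from regular conditional distributions. We define $S_n$ for all $n\in\mathbb Z$ by $S_0=0$ and $S_n-S_{n-1}=\xi_n$. The inner product is $(x,y)$, and $C$ denotes a constant that may change from line to line.

*Regular variation.* A law $\mu$ on $\mathbb R^d$ is regularly varying with index $\alpha$ if, for every $u>0$, the measures

$$\frac{\mu(|x|>uy,\ x/|x|\in\cdot\,)}{\mu(|x|>y)}$$

converge weakly, as $y\to\infty$, to $u^{-\alpha}$ times a probability measure on the unit sphere. The latter is the *spectral measure*.

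Suppose that $\alpha\in(1,2)$ and that $\mu$ has mean zero. Choose $a_n>0$ such that $n\mu(|x|>a_n)$ has a positive finite limit. Sums of i.i.d. vectors with law $\mu$, divided by $a_n$, converge in law to an $\alpha$-stable vector $X_\alpha$ [17]. With $\hat\mu$ the characteristic function of $\mu$ and $e^{-\Psi}$ that of $X_\alpha$,

$$n\bigl(1-\hat\mu(\theta/a_n)\bigr)\to\Psi(\theta). \tag{2.1}$$

Karamata's theorem [3] gives

$$n\int_{|x|\le a_n}|x|^2\,d\mu\le Ca_n^2,\qquad n\int_{|x|>a_n}|x|\,d\mu\le Ca_n. \tag{2.2}$$

*A criterion for transience.* The following is a form of the standard dichotomy for stationary walks; compare [19].

LEMMA 2.1. *Suppose that for some $r>0$, with positive probability, $|S_{-j}|\le r$ for only finitely many $j\ge1$. Then $(S_n)$ is transient.*

PROOF. Let $B_t$ be the event that $|S_s-S_t|\le r$ for at most $K$ times $s<t$. Choose $K$ with $P(B_0)>0$. A set of diameter $r$ contains $S_t$ for at most $K+1$ times $t$ at which $B_t$ occurs. Hence, for each $R$, the sum $\sum_{t\in\mathbb Z}I_{B_t}I_{\{|S_t|\le R\}}$ is bounded by a constant. By stationarity,

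$$\sum_{t\in\mathbb Z}P(B_0,\ |S_{-t}|\le R)=\sum_{t\in\mathbb Z}P(B_t,\ |S_t|\le R)<\infty.$$

So $|S_n|\to\infty$ a.s. on $B_0$. The event $\{|S_n|\to\infty\}$ is invariant and therefore has probability one. □

*Two martingale inequalities.* For martingale differences $\eta_t$ in $\mathbb R^d$ and $y>0$,

$$E\max_{k\le n}\Bigl|\sum_{t=1}^k\eta_t\Bigr|\le2\Bigl(\sum_{t=1}^nE|\eta_t|^2I_{\{|\eta_t|\le y\}}\Bigr)^{1/2}+2\sum_{t=1}^nE|\eta_t|I_{\{|\eta_t|>y\}}. \tag{2.3}$$

To see this, split $\eta_t$ at level $y$, center both parts conditionally, and apply Doob's inequality to the first part. The second inequality is a quantitative form of the principle of conditioning [10].

LEMMA 2.2. *Let $\eta_1,\dots,\eta_n$ be real and adapted, and put $\Pi_k=\prod_{t\le k}E(e^{i\eta_t}\mid\mathcal F_{t-1})$. For complex $z$ with $0<|z|\le1$,*

$$\bigl|E(e^{i(\eta_1+\dots+\eta_n)}\mid\mathcal F_0)-z\bigr|\le6|z|^{-1}E(|\Pi_n-z|\mid\mathcal F_0).$$

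PROOF. Let $\sigma$ be the last $k\in\{0,\dots,n\}$ with $|\Pi_k|\ge|z|/2$. Since $\{\sigma\ge k\}\in\mathcal F_{k-1}$, the variable $Z=e^{i(\eta_1+\dots+\eta_\sigma)}/\Pi_\sigma$ satisfies $E(Z\mid\mathcal F_0)=1$. If $\sigma=n$, then $|e^{i(\eta_1+\dots+\eta_n)}-zZ|\le2|\Pi_n-z|/|z|$. If $\sigma<n$, the left-hand side is at most $3$, while $|\Pi_n-z|\ge|z|/2$. □

**3. The critical index for martingale differences.** Throughout this section $\mu$ is a law on $\mathbb R^d$, $d\ge2$. We write

$$A_{-1}=\{|x|\le1\},\qquad A_k=\{2^k<|x|\le2^{k+1}\},\quad k\ge0.$$

3.1. *Basic assumptions.* The following conditions will be used.

A.1. The law $\mu$ has mean zero and is not carried by a hyperplane.

A.2. $\int_0^\infty\mu(|x|>y)^{1/d'}\,dy<\infty$.

A.3. $\int|x|^{d'}\,d\mu=\infty$.

A.4. There is $c_*>0$ such that, for all large $k$ and all unit vectors $e$,

$$\mu\bigl(x\in A_k:\ (e,x)\ge c_*2^k\bigr)\ge c_*\,\mu(A_k).$$

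REMARK 3.1. Condition A.2 holds if $\mu$ has a moment of order greater than $d'$. Condition A.4 holds for rotation invariant laws.

It also holds if $\mu$ is regularly varying and its spectral measure is not carried by a closed hemisphere. Indeed, compactness then gives $c>0$ and finitely many open caps of positive spectral measure such that each unit vector $e$ satisfies $(e,\cdot)\ge c$ on one of them. Moreover, the law of $x/|x|$ under $\mu(\cdot\mid A_k)$ converges to the spectral measure.

3.2. *Main results.*

THEOREM 3.2. *Let $d\ge3$ and assume* A.1. *Assume also either* A.2, *or that the $i$th coordinate has a finite moment of order $p_i\in(1,2]$ under $\mu$, $i=1,\dots,d$, where*

$$\sum_{i=1}^d(1-1/p_i)>1. \tag{3.1}$$

*Then every stationary ergodic martingale difference sequence with marginal $\mu$ has transient partial sums.*

THEOREM 3.3. *Let $d\ge2$ and assume* A.1, A.3 *and* A.4. *Then there is a stationary ergodic martingale difference sequence with marginal $\mu$ whose partial sums are recurrent. If $\mu$ is regularly varying with index $\alpha\in(1,2)$, the sequence can be chosen so that, in addition,*

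$$a_n^{-1}S_n\xrightarrow{d}X_\alpha,$$

*with the same $a_n$ and $X_\alpha$ as for independent summands.*

Together with Remark 3.1, the two theorems give the following answer to our question.

COROLLARY 3.4. *Let $d\ge2$. Let $\mu$ have mean zero and be regularly varying with index $\alpha\in(1,2)$, with a spectral measure not carried by a closed hemisphere.*

(i) *If $\alpha>d'$, all stationary ergodic martingale differences with marginal $\mu$ have transient partial sums.*

(ii) *If $\alpha<d'$, or if $\alpha=d'$ and $\liminf_{y\to\infty}y^\alpha\mu(|x|>y)>0$, one of them has recurrent partial sums and satisfies $a_n^{-1}S_n\xrightarrow{d}X_\alpha$.*

REMARK 3.5. Conditions A.2 and A.3 leave a small gap. If $\mu(|x|>y)\sim y^{-d'}(\log y)^{-\gamma}$, then A.2 holds for $\gamma>d'$ and A.3 holds for $\gamma\le1$. We do not decide the range $1<\gamma\le d'$. Nor do we claim that A.4 is necessary in Theorem 3.3.

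3.3. *Proof of transience.* We first construct a convex function with a corner at each of $N$ prescribed points. Its Lipschitz constant can be taken of order $N^{1/d}$, wherever the points lie. The construction is the finite case of the correspondence between optimal assignments and convex functions [16].

LEMMA 3.6. *Let $x_1,\dots,x_N\in\mathbb R^d$, and let $v_1,\dots,v_{2N}\in\mathbb Z^d$ be distinct. There are numbers $c_j$, depending measurably on the $x_i$, such that the maximum in*

$$\phi(x)=\max_j\,[(v_j,x)-c_j]$$

*is attained by at least two indices at each $x_i$.*

PROOF. List every $x_i$ twice, as $y_1,\dots,y_{2N}$. Let the permutation $\sigma$ maximize $\sum_i(v_{\sigma(i)},y_i)$. By linear programming duality for the assignment problem, there are $u_i,c_j$ with $u_i+c_j\ge(v_j,y_i)$ for all $i,j$, with equality for $j=\sigma(i)$. Thus $\sigma(i)$ attains the maximum at $y_i$. The optimal dual solution of least Euclidean norm is a measurable choice. □

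PROPOSITION 3.7. *Let $(M_t,\mathcal F_t)_{t\ge0}$ be a martingale in $\mathbb R^d$ with $M_0=0$. Fix an integer $b\ge1$ and $r>0$, and put*

$$H_t=\Bigl\{\inf_{|e|=1}E\bigl(|(e,M_{t+b}-M_t)|\,\big|\,\mathcal F_t\bigr)\ge4r\Bigr\}.$$

*Let $x_1,\dots,x_N$ be $\mathcal F_0$-measurable, and let $L_1,\dots,L_d$ be positive integers with $L_1\cdots L_d\ge2N$. Then*

$$\sum_{t=0}^{m-1}P\Bigl(H_t,\ \min_i|M_t-x_i|\le r\Bigr)\le\frac br\sum_{l=1}^dL_l\,E|M^{(l)}_{m+b}|.$$

PROOF. Take $\phi$ from Lemma 3.6, with slopes in $\prod_l\{1,\dots,L_l\}$. Let $v$ be a maximizing slope at a point $x$. Then

$$\phi(x+h)-\phi(x)-(v,h)\ge0.$$

Suppose that $|x-x_i|\le r$. There is a maximizing slope $v'\ne v$ at $x_i$, and

$$\begin{aligned}\phi(x+h)&\ge\phi(x_i)+(v',x+h-x_i)\\&\ge\phi(x)+(v,x_i-x)+(v',x+h-x_i)\\&=\phi(x)+(v,h)+(v'-v,\ h+x-x_i).\end{aligned}$$

Put $e=(v'-v)/|v'-v|$. Since $|v'-v|\ge1$, the two bounds yield

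$$\phi(x+h)-\phi(x)-(v,h)\ge((e,h)-r)_+\ge(e,h)_+-r.$$

Now take $x=M_t$ and $h=M_{t+b}-M_t$. Given $\mathcal F_t$, the vector $h$ has mean zero, so the conditional mean of $(e,h)_+$ is at least $2r$ on $H_t$. Consequently, $f_t=E[\phi(M_t)-\phi(0)]$ satisfies

$$f_{t+b}-f_t\ge r\,P\Bigl(H_t,\ \min_i|M_t-x_i|\le r\Bigr).$$

The sequence $(f_t)$ is nondecreasing and $f_0=0$. Hence the sum of the left-hand sides over $t<m$ is at most $bf_{m+b}$. Finally, $f_{m+b}\le\sum_lL_lE|M_{m+b}^{(l)}|$. □

PROOF OF THEOREM 3.2. Use the natural filtration, and define $H_t$ with $M_t=S_t$.

(a) *Choice of $b$ and $r$.* By A.1 and the ergodic theorem, $\xi_1,\xi_2,\dots$ span $\mathbb R^d$ a.s. So for some $b$ the event

$$\{P(\xi_1,\dots,\xi_b\text{ span }\mathbb R^d\mid\mathcal F_0)>0\}$$

has positive probability. On this event, $E(|(e,S_b)|\mid\mathcal F_0)>0$ for every $e\ne0$. Otherwise the martingale property would give $(e,\xi_t)=0$ for all $t\le b$ with conditional probability one. Continuity in $e$ shows that $P(H_0)>0$ for some $r>0$.

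(b) *Returns to the past range.* For $m\ge b$ let

$$D_m=\{|S_{-j}|\le r\text{ for some }j\in[m,2m]\}.$$

If $0\le t<m$ and $T^{-t}D_m$ occurs, then $S_t$ is within distance $r$ of one of $S_{-1},\dots,S_{-2m}$. These points are $\mathcal F_0$-measurable. Stationarity and Proposition 3.7 therefore give

$$m\,P(H_0\cap D_m)\le\frac br\sum_{l=1}^dL_l\,E|S_{2m}^{(l)}|\qquad\text{if }L_1\cdots L_d\ge4m. \tag{3.2}$$

By the Borel–Cantelli lemma and Lemma 2.1, it suffices to show that $P(H_0\cap D_m)$ is summable along $m=2^n$.

(c) *Summability under* A.2. With $L_l=\lceil(4m)^{1/d}\rceil$, (3.2) becomes

$$P(H_0\cap D_m)\le Cm^{-1/d'}E|S_{2m}|.$$

Split each increment according to the sets $A_k$ and center the pieces conditionally. Estimating each resulting martingale in $L^2$ or in $L^1$, we obtain

$$E|S_m|\le\sum_{k\ge-1}2^{k+2}\min\bigl\{(m\mu(A_k))^{1/2},\ m\mu(A_k)\bigr\}.$$

Since $d\ge3$, we have $1/2<1/d'<1$. Summing two geometric series for each $k$ gives

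$$\sum_{n\ge0}2^{-n/d'}E|S_{2^n}|\le C\sum_{k\ge-1}2^k\mu(A_k)^{1/d'},$$

which is finite by A.2.

(d) *Summability under* (3.1). Put $\gamma_l=1-1/p_l$ and $\gamma=\sum_l\gamma_l>1$. Inequality (2.3) with $y=m^{1/p_l}$ gives $E|S_m^{(l)}|\le Cm^{1/p_l}$. With $L_l=\lceil(4m)^{\gamma_l/\gamma}\rceil$, (3.2) yields

$$P(H_0\cap D_m)\le C\sum_lm^{-\gamma_l(1-1/\gamma)}.$$

This is summable along $m=2^n$. □

3.4. *Construction of a recurrent martingale.* Assume A.1, A.3 and A.4. The required sequence will be a limit of sequences made from independent finite pieces.

*Laws with a prescribed small mean.* By A.1, the functions $1,x^{(1)},\dots,x^{(d)}$ are linearly independent in $L^2(\mu)$ after restriction to a large ball. Hence there is a bounded, compactly supported $g:\mathbb R^d\to\mathbb R^d$ with

$$\int g\,d\mu=0,\qquad\int x\,g(x)^T\,d\mu=\mathrm{Id}.$$

Let $\mu_0=\mu(\cdot\mid|x|\le K_0)$. Its mean $\bar x$ tends to zero as $K_0\to\infty$. Put

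$$\kappa_v(dx)=\mu_0(dx)+(g(x),v-\bar x)\,\mu(dx).$$

We can fix $K_0$ large and $c_0>0$ small so that, for $|v|\le c_0$,

$$\kappa_v\text{ is a probability law on }\{|x|\le K_0\}\text{ with mean }v,\qquad\kappa_v\le4\mu. \tag{3.3}$$

*Words.* A *word* is a random sequence of vectors $W=(w_1,\dots,w_\tau)$, with $\tau\ge1$ and $E\tau<\infty$, adapted to a filtration $(\mathcal G_i)_{i\ge0}$. We require that $\{\tau\ge i\}\in\mathcal G_{i-1}$ and that $E(w_i\mid\mathcal G_{i-1})=0$ on this event. Define

$$Q_W^N=\frac1{E\tau}\,E\sum_{i=0}^{\tau-N}\delta_{(w_{i+1},\dots,w_{i+N})}.$$

We call $Q_W^1$ the *marginal* of $W$. All marginals below have a finite first moment.

Independent copies of $W$ can be joined into a stationary sequence. The word containing $\xi_1$ and the place $i$ of $\xi_1$ in it are given the joint law $P(W\in\cdot,\tau\ge i)/E\tau$, and independent copies are attached on both sides. This is a tower over a Bernoulli shift, so it is ergodic. Since $\{\tau\ge i\}\in\mathcal G_{i-1}$, each entry has the same conditional law given the past as it has within its word. We thus obtain a martingale difference sequence with marginal $Q_W^1$.

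Write $\Lambda_W$ for its law. For any law $\Lambda$ of a sequence, $\Lambda^N$ denotes the law of $(\xi_1,\dots,\xi_N)$. Then $Q_W^N\le\Lambda_W^N$.

To *mix* finitely many words $W_j$ with weights $\lambda_j$ summing to one, choose the type $j$ with probability proportional to $\lambda_j/E\tau_j$, and include this choice in $\mathcal G_0$. The measure $Q^N$ of the mixture is $\sum_j\lambda_jQ_{W_j}^N$.

A word is *admissible* if its marginal is $\mu$ and, outside some fixed ball, the conditional law of $w_i$ given $\mathcal G_{i-1}$ equals $h_i\mu$ for uniformly bounded random variables $h_i$. Finite mixtures of admissible words are admissible. So is the concatenation of a fixed number of independent copies of an admissible word.

Finally, put $s_i=w_1+\dots+w_i$. An index $0\le i<\tau$ is *$\varepsilon$-isolated* if $|s_j-s_i|\ge\varepsilon$ for all $i<j\le\tau$.

LEMMA 3.8. *Let $\Lambda$ be the law of a stationary martingale difference sequence with marginal $\mu$. For $N\ge1$ and $\varepsilon\in(0,1)$ there is an admissible word $V$ such that:*

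(a) *$Q_V^N$ and $\Lambda^N$ have a common minorant of mass at least $1-\varepsilon$;*

(b) *the expected number of $\varepsilon$-isolated indices of $V$ is at most $\varepsilon E\tau$.*

PROOF. Fix $L\ge N$ so large that $\chi=(1+9/L)^{-1}$ satisfies

$$1-\chi\le\frac\varepsilon2,\qquad\chi\,\frac{L-N+1}{L+2}\Bigl(1-\frac1L\Bigr)\ge1-\varepsilon. \tag{3.4}$$

*Step 1. A bounded block.* Let $(\xi_1,\dots,\xi_L)$ have law $\Lambda^L$. For $K\ge K_0$ put

$$\beta_t=E(\xi_tI_{\{|\xi_t|\le K\}}\mid\xi_1,\dots,\xi_{t-1}).$$

Fix $\delta\in(0,1)$. We define $\zeta_1,\dots,\zeta_L$ successively. Until a *deviation* has occurred, the rules at time $t$ are as follows.

- If $|\beta_t|>c_0\delta$, deviate and draw $\zeta_t$ from $\kappa_0$.
- Otherwise, with probability $\delta$, deviate and draw $\zeta_t$ from $\kappa_v$, where $v=-(1-\delta)\beta_t/\delta$.
- In the remaining case, put $\zeta_t=\xi_t$ if $|\xi_t|\le K$. If $|\xi_t|>K$, deviate and draw $\zeta_t$ from $\kappa_0$.

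After a deviation, all further entries are drawn independently from $\kappa_0$. The $\zeta_t$ are martingale differences bounded by $K$. The probability of a deviation is at most

$$L\delta+L\mu(|x|>K)+\frac L{c_0\delta}\int_{|x|>K}|x|\,d\mu.$$

Choose $\delta$ and then $K$ so that this is at most $1/L$. By (3.3), the law of each $\zeta_t$ is then at most $(1+4/L)\mu$. An independent copy of $(\zeta_1,\dots,\zeta_L)$ will be called a *block*.

*Step 2. A trap.* Let $\eta>0$, to be fixed below. For $k$ with $\mu(A_k)>0$, put

$$J=2^k,\qquad R=(\eta J)^{1/(d-1)},\qquad\pi=\frac1{RJ}=\eta^{-1/(d-1)}2^{-kd'}.$$

We consider only $k$ so large that A.4 applies, $\pi\le1/2$ and $4/R\le c_0$. For a unit vector $e$, let $\nu_e$ be $\mu$ conditioned on $\{x\in A_k:(e,x)\ge c_*J\}$. Its mean $m_e$ satisfies $(e,m_e)\ge c_*J$ and $|m_e|\le2J$.

The word $V_k$ is built in rounds. At the start of a round let $z$ be the sum of all entries so far. Put $e=z/|z|$, using a fixed unit vector if $z=0$.

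- With probability $\pi$, add one entry with law $\nu_e$ and end the word.
- With probability $1-\pi$, add one entry with law $\kappa_v$, where $v=-\pi m_e/(1-\pi)$, and then add a block.

Here $|v|\le4/R\le c_0$. The choice between the two alternatives is revealed together with the first entry of the round, so this entry has conditional mean zero. The number $\sigma$ of rounds is geometric with mean $1/\pi$, and

$$E\tau=(L+1)(\pi^{-1}-1)+1\ge\frac{L+1}{2\pi}\ge RJ. \tag{3.5}$$

The starting points of the rounds can be written as $z_0,\dots,z_{\sigma-1}$, where $(z_i)$ is the chain that always follows the second alternative and $\sigma$ is independent of it. Put $B=(L+1)K$. Since $(z,v)\le-c_*|z|/R$,

$$E|z_{i+1}|^2\le E|z_i|^2-\frac{2c_*}RE|z_i|+B^2.$$

Multiply by $(1-\pi)^i$ and sum over $i\ge0$. As $z_0=0$, this gives

$$E\sum_{i<\sigma}|z_i|\le\frac{B^2R}{2c_*\pi}.$$

Let $D\ge1$. By Markov's inequality and (3.5), the expected number of indices in rounds starting outside the ball of radius $DR$ is at most $B^2E\tau/(c_*D)$. If $R\ge\max(B,1)$, all other positions $s_i$, $i<\tau$, lie in the ball of radius $2DR$. Positions with $\varepsilon$-isolated indices are $\varepsilon$-separated, so this ball contains at most $(5DR/\varepsilon)^d$ of them. Since $R^d=\eta RJ\le\eta E\tau$, the expected number of isolated indices is at most

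$$\Bigl(\frac{B^2}{c_*D}+\Bigl(\frac{5D}\varepsilon\Bigr)^d\eta\Bigr)E\tau.$$

Fix $D$ and then $\eta$ so that this is at most $(\varepsilon/2)E\tau$. Then fix $k_0$ so that all the requirements on $k$ hold for $k\ge k_0$.

*Step 3. Spreading the cost over many scales.* Counting block entries, entries with laws $\kappa_v$ and the final jump separately, we find

$$Q_{V_k}^1\le\Bigl(1+\frac8L\Bigr)\mu+\frac{\eta^{-1/(d-1)}}{c_*\,2^{kd'}\mu(A_k)}\,\mu|_{A_k}.$$

Mix the words $V_k$, $k_0\le k\le k_1$, with weights $2^{kd'}\mu(A_k)/\Sigma$, where

$$\Sigma=\sum_{k=k_0}^{k_1}2^{kd'}\mu(A_k).$$

The sets $A_k$ are disjoint, and $\Sigma\to\infty$ as $k_1\to\infty$ by A.3. Hence, for large $k_1$, the mixture $V'$ has a marginal $\mu'\le(1+9/L)\mu$. The law $\mu'$ has bounded support and mean zero.

*Step 4. Restoring the marginal.* The measure $(\mu-\chi\mu')/(1-\chi)$ is a probability law with mean zero, so it defines a word of length one. Let $V$ be the mixture of $V'$ and this word, with weights $\chi$ and $1-\chi$. Then $V$ is admissible. Property (b) follows from Step 2 and (3.4).

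For (a), count only windows of length $N$ inside blocks without a deviation. In each $V_k$, the expected number of blocks divided by $E\tau$ lies between $1/(L+2)$ and $1/L$. These windows therefore contribute to $Q_V^N$ a measure dominated by $\Lambda^N$. Its mass is at least $1-\varepsilon$, by (3.4). □

The next lemma inserts a small proportion of such words into a given sequence. For a law $\Lambda$ and $N\le\infty$, put

$$u_\rho^N(\Lambda)=\Lambda(|S_n|\ge\rho\text{ for all integers }1\le n\le N).$$

In the regularly varying case, $\mathcal L_n(\Lambda)$ denotes the law of $S_n/a_n$ under $\Lambda$. We write $\|\cdot\|$ for the supremum over events, and $d_{BL}$ for the bounded Lipschitz distance.

LEMMA 3.9. *Let $W$ be admissible, $N\ge1$ and $q,\varepsilon\in(0,1)$. There is an admissible word $W'$ such that:*

(i) $\|\Lambda_{W'}^N-\Lambda_W^N\|\le\varepsilon$;

(ii) $u_\rho^\infty(\Lambda_{W'})\le(1-q)\,u_\rho^N(\Lambda_W)+\varepsilon$ *for all* $\rho\ge\varepsilon$.

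*If $\mu$ is regularly varying with index $\alpha\in(1,2)$, then also:*

(iii) $\sup_nd_{BL}(\mathcal L_n(\Lambda_{W'}),\mathcal L_n(\Lambda_W))\le Cq^{1/4}$, *where $C$ depends only on $\mu$ and $(a_n)$;*

(iv) *$\mathcal L_n(\Lambda_W)$ converges weakly to the law of $X_\alpha$.*

PROOF. Take $V$ from Lemma 3.8 with $\Lambda=\Lambda_W$. Let $\bar W$ be the concatenation of $\lceil N/\varepsilon\rceil$ independent copies of $W$. Then $\Lambda_{\bar W}=\Lambda_W$, and $Q_{\bar W}^N$ has mass at least $1-\varepsilon$. Let $W'$ be the mixture of $\bar W$ and $V$ with weights $1-q$ and $q$.

If $Q$ is the minorant from Lemma 3.8(a), then $(1-q)Q_{\bar W}^N+qQ$ is a minorant of both laws in (i). This proves (i).

For (ii), condition on the type of the word containing $\xi_1$. If it is $\bar W$, the probability of no return within distance $\rho$ is at most $u_\rho^N(\Lambda_W)+\varepsilon$. If it is $V$, this probability is at most $\varepsilon$, by Lemma 3.8(b).

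For (iii), work under $\Lambda_{W'}$. Among $\xi_1,\dots,\xi_n$, let $I_n$ be the number of entries belonging to copies of $V$, and let $U_n$ be their sum. Let $\tilde S$ be the partial sum process of the remaining entries of $\xi_1,\xi_2,\dots$. Then

$$S_n=\tilde S_{n-I_n}+U_n.$$

The process $(U_n)$ is a martingale whose increments have law $q\mu$ away from zero. By (2.2) and (2.3), $E|U_n|\le Cq^{1/2}a_n$. Also $EI_n=qn$, so $P(I_n>q^{1/2}n)\le q^{1/2}$.

The event $H$ that $\xi_1$ belongs to a copy of $\bar W$ has probability $1-q$. Given $H$, the increments of $\tilde S$ have law $\Lambda_W$. Using (2.2) and (2.3) again,

$$E\Bigl(\max_{j\le q^{1/2}n}|\tilde S_n-\tilde S_{n-j}|\ \Big|\ H\Bigr)\le Cq^{1/4}a_n.$$

These bounds prove (iii).

For (iv), note that both $\mu$ and the conditional law of $\xi_t$ have mean zero. Admissibility therefore gives

$$1-E(e^{i(\theta,\xi_t)}\mid\mathcal F_{t-1})=h_t(1-\hat\mu(\theta))+O(|\theta|^2),$$

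with a deterministic bound on the error. The sequence $(h_t)$ is bounded, stationary and ergodic. We have $Eh_1=1$, since the marginal is $\mu$. Replace $\theta$ by $\theta/a_n$. By (2.1), the ergodic theorem and $n/a_n^2\to0$, the product of the first $n$ conditional characteristic functions tends a.s. to $e^{-\Psi(\theta)}$. Lemma 2.2 concludes the proof. □

PROOF OF THEOREM 3.3. Let $C_1,C_2,\dots$ be a countable generating algebra of cylinder events in $\xi_1,\xi_2,\dots$. Put $q_k=1/(k+1)$ and $\varepsilon_k=2^{-k}$. Let $W_1$ be the word of length one with law $\mu$.

Given an admissible $W_k$, write $\Lambda_k=\Lambda_{W_k}$. Choose $N_k>N_{k-1}$, with $N_0=0$, so large that the following hold.

1. For $j\le k$, we have $u_{1/j}^{N_k}(\Lambda_k)\le u_{1/j}^\infty(\Lambda_k)+\varepsilon_k$.
2. For $j\le k$, the frequency of $C_j$ in $(\xi_1,\dots,\xi_{N_k})$ is within $\varepsilon_k$ of $\Lambda_k(C_j)$ with $\Lambda_k$-probability at least $1-\varepsilon_k$.
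3. In the regularly varying case, $\mathcal L_n(\Lambda_k)$ is within $d_{BL}$-distance $\varepsilon_k$ of the law of $X_\alpha$ for all $n\ge N_k$.

Obtain $W_{k+1}$ from Lemma 3.9 with the parameters $N_k,q_k,\varepsilon_k$.

By Lemma 3.9(i), the finite-dimensional distributions converge in total variation. They define a stationary law $\Lambda$ with marginal $\mu$, and

$$\|\Lambda^{N_k}-\Lambda_k^{N_k}\|\le2\varepsilon_k. \tag{3.6}$$

The common marginal gives uniform integrability, so the martingale difference property passes to the limit. By requirement 2 and (3.6), the ergodic averages of each $I_{C_j}$ have a constant limit under $\Lambda$. Hence $\Lambda$ is ergodic.

For $k\ge j$, Lemma 3.9(ii) and requirement 1 give

$$u_{1/j}^\infty(\Lambda_{k+1})\le(1-q_k)\,u_{1/j}^\infty(\Lambda_k)+2\varepsilon_k.$$

Since $\sum q_k=\infty$ and $\sum\varepsilon_k<\infty$, it follows that $u_{1/j}^\infty(\Lambda_k)\to0$. Therefore

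$$u_{1/j}^\infty(\Lambda)\le u_{1/j}^{N_k}(\Lambda)\le u_{1/j}^\infty(\Lambda_k)+3\varepsilon_k\to0.$$

By stationarity, $\Lambda$-a.s. every position $S_t$ is approached arbitrarily closely at later times. Applying this repeatedly with accuracies $2^{-i}\rho$, $i\ge1$, gives $\liminf|S_n|\le\rho$ for every $\rho>0$. Thus $(S_n)$ is recurrent.

In the regularly varying case, let $N_k\le n\le N_{k+1}$. Compare $\mathcal L_n(\Lambda)$ successively with $\mathcal L_n(\Lambda_{k+1})$, $\mathcal L_n(\Lambda_k)$ and the law of $X_\alpha$. By (3.6), Lemma 3.9(iii) and requirement 3, the total distance is at most $C(\varepsilon_k+q_k^{1/4})$. This tends to zero. □

**4. Martingale transforms and the GARCH score.** We return to $\xi_t=G_tY_t$. The sequence $(G_t,Y_t)$ is stationary ergodic with values in $\mathbb R^d\times\mathbb R$, and now $d\ge1$. The vector $G_t$ is $\mathcal F_{t-1}$-measurable. The variable $Y_t$ is $\mathcal F_t$-measurable and independent of $\mathcal F_{t-1}$.

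4.1. *Assumptions and result.* The first two conditions below are those of [14]. Its mixing condition is not needed.

B.1. $Y_1$ is regularly varying with index $\alpha\in(0,2)$. It has mean zero if $\alpha>1$ and is symmetric if $\alpha=1$.

B.2. $E|G_1|^{\alpha+\epsilon}<\infty$ for some $\epsilon>0$.

B.3. The law of $G_1$ is not carried by a proper linear subspace.

THEOREM 4.1. *Assume* B.1–B.3. *If $\alpha<d$, the martingale transform $(S_n)$ is transient.*

REMARK 4.2. The restriction $\alpha<d$ matters only for $d=1$. In that case the transform is recurrent for $\alpha>1$, by [1]. We do not treat $\alpha=d=1$.

REMARK 4.3. Assume B.1–B.3 with $d\ge2$, $1<\alpha<d'$ and $Y_1$ symmetric. Then $G_1Y_1$ is regularly varying, with a symmetric spectral measure whose support spans $\mathbb R^d$; see Remark 3.4 in [14]. Corollary 3.4(ii) thus provides a recurrent martingale whose increments have the same marginal as those of the transient transform.

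PROOF OF THEOREM 4.1. We divide the past into blocks of geometrically increasing length. A conditional stable limit on these blocks will show that the walk avoids its earlier range.

(a) *The characteristic function of the noise.* Put $\psi(u)=1-Ee^{iuY_1}$, and let $nP(|Y_1|>a_n)\to1$. By the classical stable limit theorem, $n\psi(u/a_n)\to\psi_\alpha(u)$ locally uniformly. Here $\psi_\alpha$ is positively homogeneous of degree $\alpha$, and $\operatorname{Re}\psi_\alpha(u)=c|u|^\alpha$ with $c>0$.

Karamata's theorem and B.1 give $|\psi(u)|\le CP(|Y_1|>1/|u|)$. Potter's bounds [3] then yield

$$n|\psi(u/a_n)|\le C\bigl(|u|^{\alpha/2}+|u|^{\alpha+\epsilon/2}\bigr). \tag{4.1}$$

When $a_n/|u|$ is too small for Potter's bounds, one uses $n\le Ca_n^{\alpha+\epsilon/2}$ instead. It follows that

$$\sup_u\frac{|n\psi(u/a_n)-\psi_\alpha(u)|}{1+|u|^{\alpha+\epsilon}}\to0. \tag{4.2}$$

Put $\Psi(\theta)=E\psi_\alpha((\theta,G_1))$, and let $X$ be the stable vector with characteristic function $e^{-\Psi}$. By B.3, $\operatorname{Re}\Psi(\theta)\ge c'|\theta|^\alpha$ for some $c'>0$. So $X$ has a bounded density.

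(b) *A conditional limit along the past.* Fix an integer $M\ge2$, and put $k_j=M^j$ and $r_j=a_{k_j}$. Let $\rho_j$ be the conditional law of

$$r_j^{-1}(S_{-k_{j-1}}-S_{-k_j})$$

given $\mathcal F_{-k_j}$. Put $X'=(1-1/M)^{1/\alpha}X$. We claim that, almost surely,

$$\rho_j\text{ converges weakly to the law of }X',\qquad\sup_j\int|x|^{\alpha/3}\,d\rho_j<\infty. \tag{4.3}$$

Let $G^*=\sup_kk^{-1}\sum_{-k<t\le0}(1+|G_t|^{\alpha+\epsilon/2})$. This variable is integrable, by B.2 and the maximal ergodic inequality. Telescoping and (4.1) give

$$|1-\hat\rho_j(\theta)|\le C|\theta|^{\alpha/2}E(G^*\mid\mathcal F_{-k_j}),\qquad|\theta|\le1.$$

The conditional expectations form a reverse martingale and are a.s. bounded. By the truncation inequality for characteristic functions, $\sup_j\rho_j(|x|>y)=O(y^{-\alpha/2})$ a.s. This proves the moment bound in (4.3).

Next put

$$\Pi_j=\prod_{-k_j<t\le-k_{j-1}}\bigl[1-\psi((\theta,G_t)/r_j)\bigr].$$

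By (4.1), (4.2) and the ergodic theorem for $T^{-1}$, the $\psi$-terms in this product have, almost surely, a bounded sum of moduli, a maximum modulus tending to zero, and a sum tending to $(1-1/M)\Psi(\theta)$. Hence $\Pi_j\to z=Ee^{i(\theta,X')}$ a.s.

For each $l$, reverse martingale convergence gives

$$\limsup_jE(|\Pi_j-z|\mid\mathcal F_{-k_j})\le E\Bigl(\sup_{i\ge l}|\Pi_i-z|\ \Big|\ \bigcap_t\mathcal F_t\Bigr).$$

The right-hand side tends to zero a.s. as $l\to\infty$. By Lemma 2.2, $\hat\rho_j(\theta)\to z$ a.s. Taking rational $\theta$ and using tightness proves (4.3).

(c) *An estimate for one scale.* Choose $\beta\in(\alpha,d)$ and $\delta\in(0,1/2)$ with

$$\vartheta:=(1-2\delta)\beta/\alpha>1.$$

Put $s=\delta\alpha/(4\beta)\in(0,1)$. For a finite nonempty set $F\subset\mathbb R^d$, define

$$U_r^F(x)=\Bigl(\sum_{y\in F}(1+|x-y|/r)^{-\beta}\Bigr)^s.$$

This function increases with $r$, and $U_r^F(x+h)\le(1+|h|/r)^{\beta s}U_r^F(x)$. Let $\lambda=M^{1/\alpha}$, with $M$ so large that $\lambda\ge2$, and put

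$$f_F(h)=U_{2/\lambda}^F(h)\big/U_1^F(0).$$

Then $f_F(h)\le(1+|h|)^{\beta s}$, and the functions $\log f_F$ are Lipschitz uniformly in $F$.

The density of $X'$ is bounded uniformly in $M$, and $\beta<d$. Treating $|y|\le2K$ and $|y|>2K$ separately, we get

$$E|X'-y|^{-\beta}I_{\{|X'|\le K\}}\le CK^\beta(1+|y|)^{-\beta},\qquad K\ge1.$$

Apply Jensen's inequality on $\{|X'|\le K\}$, and use $E|X|^{\alpha/2}<\infty$ on the complement. This gives

$$Ef_F(X')\le C(K/\lambda)^{\beta s}+CK^{\beta s-\alpha/2},$$

with $C$ independent of $F$, $K$ and $M$. Take $K=\lambda^\delta$. Since $\delta(\alpha/2-\beta s)\ge\beta s$, the bound is at most $C\lambda^{-(1-\delta)\beta s}$. We can therefore fix $M$ so large that

$$\sup_FEf_F(X')<\lambda^{-(1-2\delta)\beta s}=M^{-\vartheta s}.$$

The family $(f_F)$ is equicontinuous on compact sets, and $\beta s<\alpha/3$. By (4.3), $\int f_F\,d\rho_j\to Ef_F(X')$ uniformly in $F$, almost surely. Consequently, the events

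$$\Gamma_j=\Bigl\{\sup_F\int f_F\,d\rho_j\le M^{-\vartheta s}\Bigr\}\in\mathcal F_{-k_j}$$

occur for all large $j$, almost surely.

(d) *Iteration.* We have $r_j/r_{j-1}\to\lambda$. Choose $j_0$ so that $\Gamma=\bigcap_{j>j_0}\Gamma_j$ has positive probability and $r_{j-1}\le2r_j/\lambda$ for $j>j_0$. For $n>j_0$, let

$$F_n=\{S_{-i}:k_n\le i\le k_{n+1}\}.$$

This set is $\mathcal F_{-k_n}$-measurable and has at most $M^{n+1}$ points. For $j_0<j\le n$, translating and rescaling $F_n$ shows that, on $\Gamma_j$,

$$E\bigl(U_{r_{j-1}}^{F_n}(S_{-k_{j-1}})\,\big|\,\mathcal F_{-k_j}\bigr)\le M^{-\vartheta s}\,U_{r_j}^{F_n}(S_{-k_j}).$$

Since $\Gamma_j\cap\dots\cap\Gamma_n\in\mathcal F_{-k_j}$, successive conditioning gives

$$E\,I_\Gamma\,U_{r_{j_0}}^{F_n}(S_{-k_{j_0}})\le M^{-\vartheta s(n-j_0)}M^{(n+1)s}.$$

The right-hand side is summable in $n$, because $\vartheta>1$. Hence the distance from $S_{-k_{j_0}}$ to $F_n$ tends to infinity a.s. on $\Gamma$. Thus $|S_{-i}|\to\infty$ on $\Gamma$, and Lemma 2.1 applies. □

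4.2. *The GARCH score.* Consider a strictly stationary GARCH$(p,q)$ process

$$X_t=\sigma_tZ_t,\qquad\sigma_t^2=\alpha_0+\sum_{i=1}^p\alpha_iX_{t-i}^2+\sum_{j=1}^q\beta_j\sigma_{t-j}^2,$$

where $p,q\ge1$ and $(Z_t)$ is i.i.d. with mean zero and variance one. Let $h_t(\theta)$ be the stationary solution of the volatility recursion with parameter $\theta$, and let $\theta_0$ be the true parameter. The Gaussian quasi-score is

$$L_n'(\theta_0)=\frac12\sum_{t=1}^n\frac{h_t'(\theta_0)}{\sigma_t^2}(Z_t^2-1).$$

COROLLARY 4.4. *Suppose that $Z_1^2$ is regularly varying with index $\alpha\in(1,2)$ and that $P(|Z_1|\le x)=o(x^c)$ as $x\downarrow0$ for some $c>0$. Suppose that all coefficients are positive and that $\sum_{i=1}^p\alpha_iz^i$ and $1-\sum_{j=1}^q\beta_jz^j$ have no common root. Then $|L_n'(\theta_0)|\to\infty$ a.s.*

PROOF. Take $G_t=h_t'(\theta_0)/\sigma_t^2$, $Y_t=(Z_t^2-1)/2$ and $\mathcal F_t=\sigma(Z_s,s\le t)$. Condition B.1 is immediate. Under the stated assumptions, $G_1$ has moments of all orders and $EG_1G_1^T$ is nonsingular; see [2] and Section 4 of [14]. This gives B.2 and B.3. Since $\alpha<p+q+1$, Theorem 4.1 applies. □

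## REFERENCES

[1] ATKINSON, G. (1976). Recurrence of co-cycles and random walks. *J. London Math. Soc. (2)* **13** 486–488.

[2] BERKES, I., HORVÁTH, L. and KOKOSZKA, P. (2003). GARCH processes: Structure and estimation. *Bernoulli* **9** 201–227.

[3] BINGHAM, N. H., GOLDIE, C. M. and TEUGELS, J. L. (1987). *Regular Variation.* Cambridge Univ. Press.

[4] CHUNG, K. L. and FUCHS, W. H. J. (1951). On the distribution of values of sums of random variables. *Mem. Amer. Math. Soc.* **6**.

[5] CONZE, J.-P. (1999). Sur un critère de récurrence en dimension 2 pour les marches stationnaires, applications. *Ergodic Theory Dynam. Systems* **19** 1233–1245.

[6] EL MACHKOURI, M. and VOLNÝ, D. (2004). On the central and local limit theorem for martingale difference sequences. *Stoch. Dyn.* **4** 153–173.

[7] GEORGIOU, N., MENSHIKOV, M. V., MIJATOVIĆ, A. and WADE, A. R. (2016). Anomalous recurrence properties of many-dimensional zero-drift random walks. *Adv. in Appl. Probab.* **48A** 99–118.

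[8] GEORGIOU, N., MENSHIKOV, M. V., PETRITIS, D. and WADE, A. R. (2019). Markov chains with heavy-tailed increments and asymptotically zero drift. *Electron. J. Probab.* **24**, no. 62.

[9] GUO, X. and ZEITOUNI, O. (2012). Quenched invariance principle for random walks in balanced random environment. *Probab. Theory Related Fields* **152** 207–230.

[10] JAKUBOWSKI, A. (1986). Principle of conditioning in limit theorems for sums of random variables. *Ann. Probab.* **14** 902–915.

[11] JAKUBOWSKI, A. (2012). Principle of conditioning revisited. *Demonstratio Math.* **45** 325–336.

[12] KRYLOV, N. V. (1980). *Controlled Diffusion Processes.* Springer, New York.

[13] KUO, H.-J. and TRUDINGER, N. S. (1990). Linear elliptic difference inequalities with random coefficients. *Math. Comp.* **55** 37–53.

[14] MIKOSCH, T. and STRAUMANN, D. (2006). Stable limits of martingale transforms with application to the estimation of GARCH parameters. *Ann. Statist.* **34** 493–522.

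[15] PERES, Y., POPOV, S. and SOUSI, P. (2013). On recurrence and transience of self-interacting random walks. *Bull. Braz. Math. Soc.* **44** 841–867.

[16] ROCKAFELLAR, R. T. (1966). Characterization of the subdifferentials of convex functions. *Pacific J. Math.* **17** 497–510.

[17] RVAČEVA, E. L. (1962). On domains of attraction of multi-dimensional distributions. *Select. Transl. Math. Statist. Probab.* **2** 183–205.

[18] SCHMIDT, K. (1998). On joint recurrence. *C. R. Acad. Sci. Paris Sér. I Math.* **327** 837–842.

[19] SCHMIDT, K. (2006). Recurrence of cocycles and stationary random walks. In *Dynamics & Stochastics. IMS Lecture Notes Monogr. Ser.* **48** 78–84.
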